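# Strict Cyclic Pseudomonotonicity, Convex Domains and Three-Dimensional Affine Subspaces

Claude

*Autonomous unpublished manuscript*

On an open convex set, local strict pseudomonotonicity is known to imply global strict pseudomonotonicity. We determine when this principle extends from pairs of points to cycles. Let $D$ be an open convex subset of a separable Banach space of dimension at least three. We prove that every zero-free, locally Lipschitz, locally strictly cyclically pseudomonotone operator on $D$ is strictly cyclically pseudomonotone if and only if $D$ contains a three-dimensional affine subspace. On such a domain the operator has a continuous strictly quasiconvex potential. On every other domain there is a smooth counterexample with a cycle of three points. In the positive result, strictness cannot be dropped, the Lipschitz condition can be replaced by a concave modulus of continuity exactly when that modulus satisfies Osgood's condition, and closed countable exceptional sets can be allowed exactly when the dimension is at least four.

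*Keywords:* Cyclically pseudomonotone operator, locally generalized monotone operator, lineality space, closed countable set, quasiconvex potential

*2020 Mathematics Subject Classification:* 47H05, 26B25, 52A41, 91B16

## 1. Introduction

This paper examines how far the passage from local to global generalized monotonicity, established by László [14], can be carried when pairs of points are replaced by cycles.

Let $X$ be a real Banach space, $G\subseteq X$ an open set and $A:G\to X^*$ an operator. A *cycle* is a sequence $x_1,\dots,x_n,x_{n+1}=x_1$ in $G$, with $n\ge2$ and $x_{i+1}\ne x_i$. Consider the numbers
$$\langle Ax_i,x_{i+1}-x_i\rangle,\qquad i=1,\dots,n.$$
The operator is *cyclically quasimonotone* if there is no cycle for which they are all positive. It is *cyclically pseudomonotone* if they can all be nonnegative only when they all vanish (see [2]). It is *strictly cyclically pseudomonotone* if there is no cycle for which they are all nonnegative. For $n=2$ these conditions define quasimonotonicity, pseudomonotonicity and strict pseudomonotonicity. A property holds *locally* if it holds on some neighborhood of each point.

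A differentiable function $F$ is *strictly pseudoconvex* if $x\neq y$ and $\langle\nabla F(x),y-x\rangle\ge0$ imply $F(y)>F(x)$. The product of $\nabla F$ with any positive function is then strictly cyclically pseudomonotone. In consumer theory this cyclic condition corresponds to Houthakker's strong axiom of revealed preference [10].

Following work on monotone operators [11], László showed that strict quasimonotonicity, pseudomonotonicity and strict pseudomonotonicity pass from local to global on every open convex set $D$. His Theorems 3.6–3.8 also involve a closed exceptional set $C$, subject to a transversality condition. As printed, that condition leaves only $C=\emptyset$ when $\dim X\ge2$, since every functional then annihilates some direction. Set-valued versions of the local-to-global principle were obtained in [12, 15]. These results concern pairs of points, for which one can argue along a segment.

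For cycles, convexity of $D$ is not sufficient. The deciding quantity is the dimension of
$$\operatorname{lin}D=\{v\in X: D+\mathbb Rv=D\}.$$
Throughout, $D$ is nonempty, open and convex, so it contains a $k$-dimensional affine subspace exactly when $\dim\operatorname{lin}D\ge k$. Our main result is the following.

*Let $X$ be separable, with $\dim X\ge3$. Local strict cyclic pseudomonotonicity implies the global property for all zero-free locally Lipschitz operators on $D$ if and only if $\dim\operatorname{lin}D\ge3$.*

Thus the principle holds on $\mathbb R^3$ and on a half-space of $\mathbb R^4$. It fails on a half-space of $\mathbb R^3$, and on balls and orthants in every finite dimension $d\ge3$.

The closest earlier results are of three kinds.

* Van Heijenoort [9] proved that a complete connected locally convex hypersurface in $\mathbb R^d$, $d\ge3$, with a point of strict convexity bounds a convex set. Applied to integral hypersurfaces, this accounts for the case of a smooth zero-free operator on all of $\mathbb R^d$. On a proper subdomain, or off an exceptional set, these hypersurfaces need not be complete, and we argue differently.
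* Conditions under which a map is proportional to a gradient, locally or globally, are studied in [1, 6, 7], largely with a view to consumer theory.
* De Pascale and Pegon [3, 4] construct quasiconvex potentials for cyclically quasimonotone operators, in [4] on any separable Banach space. They assume the global cyclic condition, whereas we ask when it follows from the local one.

Our counterexamples use spiralling integral curves, an idea that appears in Samuelson [17]. One of them also uses Reeb's foliation of a solid cylinder [16].

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We call $A$ *locally $\omega$-continuous* if every point has a neighborhood on which $\|Ax-Ay\|\le M\omega(\|x-y\|)$ for some $M$. We call $A$ an *Osgood operator* if this holds for a modulus satisfying
$$\int_0^1\frac{dr}{\omega(r)}=\infty .$$
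Locally Lipschitz operators are Osgood operators.

Section 2 develops the local tools. In Section 3 we prove the local-to-global theorem, allowing a closed exceptional set, and show by examples that its assumptions on the domain, the modulus, the exceptional set and strictness are sharp. Section 4 applies these results to strictly quasiconvex functions.

## 2. Local potentials and level curves

In this section $G\subseteq X$ is open, and $A:G\to X^*\setminus\{0\}$ is a locally strictly cyclically pseudomonotone Osgood operator.

By [14, Theorem 2.4], a locally strictly pseudomonotone function on an open interval is strictly pseudomonotone. Applying this to $t\mapsto\langle A(x+tw),w\rangle$, we obtain, for $w\ne0$ and $[x,x+w]\subseteq G$,
$$\langle Ax,w\rangle\ge0\ \Longrightarrow\ \langle A(x+tw),w\rangle>0\quad\text{for }0<t\le1. \tag{2.1}$$

A piecewise $C^1$ curve $c:[0,1]\to G$ is called *ascending*, *weakly ascending* or *level* if $\langle Ac,c'\rangle$ is everywhere positive, nonnegative or zero, respectively. At corners this refers to both one-sided derivatives.

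As in [3], write $x\prec_U y$ if there are points $x=y_0,\dots,y_k=y$ of $U$, $k\ge1$, with $\langle Ay_j,y_{j+1}-y_j\rangle>0$ for all $j<k$. We omit the subscript when $U=G$. Cyclic quasimonotonicity on $U$ means that $x\prec_Ux$ never holds. An ascending curve in $U$ from $x$ to $y$ gives $x\prec_Uy$, by inscribing a sufficiently fine polygon.

Given a curve $c$ and a vector $v$, consider the scalar problem
$$h'=-\frac{\langle A(c+hv),c'\rangle}{\langle A(c+hv),v\rangle},\qquad h(0)=0, \tag{2.2}$$
in the region where $c+hv\in G$ and the denominator is positive. If the solution exists on $[0,1]$, we call the level curve $c+hv$ the *lift of $c$ in the direction $v$*.

Locally, the right-hand side of (2.2) has a multiple of $\omega$ as a modulus of continuity in $h$. Solutions are therefore unique, by Osgood's theorem. Consequently, existence on $[0,1]$ persists under small changes of the data, and the solution depends continuously on them (see [8, Chapters II, III and V]).

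**Definition 2.1.** A *potential* on an open set $W\subseteq G$ is a continuous function $F:W\to\mathbb R$ that is nondecreasing along weakly ascending curves in $W$ and strictly increasing along ascending curves in $W$.

A potential is constant along level curves. By (2.1), it also satisfies
$$x\ne y,\quad [x,y]\subseteq W,\quad\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ F(y)>F(x). \tag{2.3}$$

The first lemma shows that potentials exist locally and determine a unique local order.

**Lemma 2.2.** *Every $p\in G$ has a neighborhood carrying a potential. If $F$ and $\widetilde F$ are potentials near $p$, then for all $y,y'$ in a smaller neighborhood of $p$,*
$$F(y)<F(y')\iff\widetilde F(y)<\widetilde F(y'),$$
*and these inequalities imply $y\prec y'$.*

**Proof.** Choose a vector $v$ and a ball $U\subseteq G$ about $p$ on which $\langle A\,\cdot,v\rangle>0$ and $A$ is cyclically quasimonotone. We begin with an observation.

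(∗) *If $y'\in U$, $\eta>0$, and a weakly ascending curve $c$ in $U$ runs from $y$ to $y'-\eta v$, then $y\prec_Uy'$.*

Indeed, the problem
$$\langle A(c+hv),c'+h'v\rangle=\langle Ac,c'\rangle+\delta,\qquad h(0)=0,$$
has the same uniqueness property as (2.2), and for $\delta=0$ its solution is $h=0$. For small $\delta>0$ it therefore gives an ascending curve $c+hv$ in $U$ with $h(1)<\eta$. Continuing this curve in the direction $v$ up to $y'$ proves (∗).

For $y,y'$ in a small ball $W\subseteq U$ about $p$, the segment from $y$ to $y'$ has a lift in the direction $v$ that lies in $U$. Denote its endpoint by $y'+H(y,y')v$. The function $H$ is continuous, and the lift shrinks to $p$ as $y,y'\to p$. Put $F(y)=H(y,p)$.

Let $c$ be a weakly ascending curve in $W$ from $y$ to $y'$. Together with two lifts, one of them reversed, it forms a weakly ascending curve from $p+F(y)v$ to $p+F(y')v$. By (∗) and cyclic quasimonotonicity, $F(y')\ge F(y)$.

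Suppose that $c$ is ascending and $F(y')=F(y)$. Then the two lifts join $y'$ to $y$. For small $\eta>0$, the curve $c(t)-t\eta v$ ascends from $y$ to $y'-\eta v$. Now (∗) gives $y'\prec_Uy'$, a contradiction. Hence $F$ is a potential.

Finally, let $\widetilde F$ be any potential near $p$. For $y,y'$ close to $p$ we have $\widetilde F(y)=\widetilde F(y'+H(y,y')v)$, and $\widetilde F$ increases strictly in the direction $v$. Thus $\widetilde F(y)<\widetilde F(y')$ is equivalent to $H(y,y')<0$. This condition does not involve $\widetilde F$, and it implies $y\prec y'$ by (∗). □

Next we show that deforming a level curve, with its initial point fixed, keeps its endpoint on one local level set.

**Lemma 2.3.** *Let $S\subseteq\mathbb R$, and let $z_s$, $s\in S$, be level curves with a common initial point, such that $(s,t)\mapsto z_s(t)$ is continuous. If $s_0\in S$ and $F$ is a potential near $z_{s_0}(1)$, then $F(z_s(1))$ is constant for $s\in S$ near $s_0$.*

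**Proof.** Call $t\in[0,1]$ good if the assertion holds with $t$ in place of $1$. By Lemma 2.2, this does not depend on the potential chosen near $z_{s_0}(t)$. If $F$ is a potential near $z_{s_0}(t_0)$, then $F(z_s(t))$ is independent of $t$ for $(s,t)$ near $(s_0,t_0)$. Hence the set of good parameters is open and closed. It contains $0$. □

The last lemma will supply compactness for families of lifts.

**Lemma 2.4.** *If $z(t)=x+tw+h(t)v$ is the lift of a segment in the direction $v$, then $h$ is concave.*

**Proof.** Fix $t_0\in(0,1)$ and a potential $F$ near $z(t_0)$. Put $\ell(t)=z(t_0)+(t-t_0)z'(t_0)$. For $t$ near $t_0$, (2.3) gives $F(\ell(t))\ge F(z(t_0))=F(z(t))$. Since $F$ increases strictly in the direction $v$ near $z(t_0)$, it follows that
$$h(t)\le h(t_0)+(t-t_0)h'(t_0)\quad\text{for }t\text{ near }t_0.$$
If $h$ were not concave, the difference between $h$ and one of its chords would have a negative minimum. At the largest minimum point, the displayed inequality would force that difference to be locally constant, which is impossible. □

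## 3. Cyclically pseudomonotone operators on the complement of a closed set

In this section $C$ is a relatively closed subset of $D$, and $G=D\setminus C$. We call $C$ *negligible* in each of the following cases:

(i) $C=\emptyset$;

(ii) $C$ is countable and $\dim X\ge4$;

(iii) $X=\mathbb R^d$, $d\ge4$, and the Hausdorff measure $\mathcal H^{d-3}(C)$ is zero.

**Remark 3.1.** Let $\Sigma$ be the image of $[0,1]^2\times\mathbb R$ under a locally Lipschitz map into a finite-dimensional subspace $E\subseteq X$. If $C$ is negligible, there are arbitrarily small $a\in X$ with $(\Sigma+a)\cap C=\emptyset$.

In case (ii), enlarge $E$ so that $\dim E\ge4$. Then $(C\cap E)-\Sigma$ is a null set in $E$. In case (iii), the image of a bounded part of the parameter set can be covered by $O(r^{-3})$ balls of radius $r$. Covering $C$ by balls of radii $r_j$ with $\sum r_j^{d-3}$ arbitrarily small shows that $C-\Sigma$ is null.

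The next lemma puts a hypothetical cycle in a convenient position. This is where three dimensions are needed.

**Lemma 3.2.** *Let $V\subseteq\operatorname{lin}D$ be a three-dimensional subspace and let $C$ be negligible. Suppose that $A:G\to X^*\setminus\{0\}$ is a locally strictly cyclically pseudomonotone Osgood operator that is not cyclically quasimonotone. Then there are continuous maps $c:[0,1]\to G$ and $v:[0,1]\to V$, with $c(0)=c(1)=:x$, such that:*

(a) *for every $s_0$ and every potential $F$ near $c(s_0)$, the function $F\circ c$ is strictly decreasing near $s_0$;*

(b) *$\langle Ax,v(s)\rangle>0$ and $\langle Ac(s),v(s)\rangle>0$ for all $s$;*

(c) *$x+t(c(s)-x)+hv(s)\in G$ for all $s,t\in[0,1]$ and $h\in\mathbb R$.*

**Proof.** Take a cycle violating cyclic quasimonotonicity. By Remark 3.1, after a small translation its closed polygon lies in $G$. This polygon is ascending by (2.1). Let $\gamma:[0,1]\to G$ be a piecewise affine parametrization of it in the reverse direction, and let $\Gamma$ be its range. We may assume that $A\gamma(0)$ does not annihilate $V$. Otherwise, by (2.1), a small translation by a nonzero vector of $V$ achieves this.

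Cover $\Gamma$ by finitely many open balls $B_i$ whose concentric doubles carry potentials $F_i$. Put $\Gamma_i=\Gamma\cap\overline{B_i}$. By Lemma 2.2 and compactness, there is $\rho>0$ such that:

* $F_i$ is defined on $B(p,2\rho)$ whenever $p\in\Gamma_i$;
* $F_i$ and $F_j$ order the points of $B(p,2\rho)$ in the same way whenever $p\in\Gamma_i\cap\Gamma_j$.

Give $V$ a Euclidean norm $|\cdot|\ge\|\cdot\|$. By (2.3),
$$F_i(p+\rho u)>F_i(p) \tag{3.1}$$
whenever $p\in\Gamma_i$, $u\in V$, $|u|=1$ and $\langle Ap,u\rangle\ge0$. By compactness, there is $\delta>0$ such that (3.1) remains true when the last condition is weakened to $\langle Ap,u\rangle\ge-\delta$.

*Choice of $v$.* Let $b(s)\in V$ represent the restriction of $A\gamma(s)$ to $V$. Since $\dim V=3$, there is a piecewise affine map $\beta:[0,1]\to V$ with $|\beta-b|<\delta$ whose range misses the line $\mathbb Rb(0)$. Let $v(s)$ be the Euclidean unit vector in the direction of
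$$\frac{b(0)}{|b(0)|}+\frac{\beta(s)}{|\beta(s)|}.$$
Then $v$ is Lipschitz, and $v(s)$ has positive scalar product with both $b(0)$ and $\beta(s)$. Hence
$$\langle A\gamma(0),v(s)\rangle>0,\qquad\langle A\gamma(s),v(s)\rangle>-\delta .$$

Apply Remark 3.1 to the map $(s,t,h)\mapsto(1-t)\gamma(0)+t\gamma(s)+hv(s)$. We obtain a translate $\widetilde\gamma=\gamma+a$, with $\|a\|<\rho$, such that, for $x=\widetilde\gamma(0)$,
$$(1-t)x+t\widetilde\gamma(s)+hv(s)\in G\qquad(s,t\in[0,1],\ h\in\mathbb R). \tag{3.2}$$
Here we used the convexity of $D$ and the equality $D+V=D$. If $a$ is small enough, the reverse of $\widetilde\gamma$ is still ascending, $\langle Ax,v(s)\rangle>0$ for all $s$, and
$$F_i(\widetilde\gamma(s)+\rho v(s))>F_i(\widetilde\gamma(s))\quad\text{whenever }\gamma(s)\in\Gamma_i.$$

*Choice of $c$.* For $0<\eta<1$, the map $\sigma(s)=s-\eta s(1-s)$ is an increasing homeomorphism of $[0,1]$. Take $\eta$ so small that, whenever $\gamma(s)\in\Gamma_i$, the arc $\widetilde\gamma([\sigma(s),s])$ lies in $B(\gamma(s),2\rho)$ and
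$$F_i(\widetilde\gamma(s))\le F_i(\widetilde\gamma(\sigma(s)))<F_i(\widetilde\gamma(s)+\rho v(s)).$$
The first inequality is strict for $0<s<1$.

By (2.1), the function $r\mapsto\langle A(\widetilde\gamma(s)+rv(s)),v(s)\rangle$ on $[0,\rho]$ is positive after the first point at which it is nonnegative. Thus $r\mapsto F_i(\widetilde\gamma(s)+rv(s))$ decreases strictly up to that point and increases strictly afterwards. For $s=0,1$ it increases throughout, because $\langle Ax,v(s)\rangle>0$. It follows that there is a unique $r(s)\in[0,\rho]$ with
$$F_i(\widetilde\gamma(s)+r(s)v(s))=F_i(\widetilde\gamma(\sigma(s))). \tag{3.3}$$
Moreover, $r(0)=r(1)=0$, and $\langle A(\widetilde\gamma(s)+r(s)v(s)),v(s)\rangle>0$ for every $s$.

The number $r(s)$ does not depend on $i$, by the choice of $\rho$. It depends continuously on $s$, by uniqueness and compactness. Put $c=\widetilde\gamma+rv$. We have proved (b). Property (a) follows from (3.3) and Lemma 2.2, and (c) follows from (3.2). □

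We can now prove the local-to-global theorem. It does not require separability.

**Theorem 3.3.** *Suppose that $\dim\operatorname{lin}D\ge3$ and that $C$ is negligible. Then every locally strictly cyclically pseudomonotone Osgood operator $A:D\setminus C\to X^*\setminus\{0\}$ is strictly cyclically pseudomonotone on $D\setminus C$.*

**Proof.** First observe that, for distinct $y,y'\in G$,
$$\langle Ay,y'-y\rangle\ge0\ \Longrightarrow\ y\prec y'. \tag{3.4}$$
Indeed, take $u\in(y,y')$ close to $y$. Then $y\prec u$ by (2.3) and Lemma 2.2, while $\langle Au,y'-u\rangle>0$ by (2.1). It therefore suffices to prove cyclic quasimonotonicity.

Suppose that it fails, and take $c$, $v$ and $x$ from Lemma 3.2. Put $w(s)=c(s)-x$. Let $S$ be the set of $s\in[0,1]$ for which the segment from $x$ to $c(s)$ has a lift
$$z_s(t)=x+tw(s)+h_s(t)v(s),\qquad0\le t\le1,$$
in the direction $v(s)$. The set $S$ is relatively open, and $h_s(t)$ is continuous on $S\times[0,1]$. Also $0,1\in S$, with $h_0\equiv h_1\equiv0$. Put
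$$S_+=\{s\in S:h_s(1)\ge0\}.$$

*Step I. The set $S_+$ is closed.* By (b) and (2.2), there is $M>0$ such that $h_s'(0)\le M$ for all $s\in S$. For $s\in S_+$, Lemma 2.4 then gives $0\le h_s\le M$. By (b), (c) and (2.1), the continuous function
$$(s,h)\mapsto\langle A(c(s)+hv(s)),v(s)\rangle$$
is positive on the compact set $[0,1]\times[0,M]$. Hence (2.2) bounds $h_s'(1)$ uniformly for $s\in S_+$. By concavity, there is $M'$ such that $|h_s'|\le M'$ on $[0,1]$ for all $s\in S_+$.

Let $s_k\in S_+$ converge to $s$. It is enough to show that $s\in S$. If $w(s)=\mu v(s)$ for some $\mu$, this is clear, with $h_s(t)=-\mu t$. So assume that $w(s)$ and $v(s)$ are independent.

Along a subsequence, $h_{s_k}$ converges uniformly to a function $h$. The curve $z(t)=x+tw(s)+h(t)v(s)$ is injective, lies in $G$ by (c), and satisfies $\langle Az(t),v(s)\rangle\ge0$. Suppose that equality holds at some $t_0$. Passing to the limit in
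$$|\langle Az_{s_k}(t_0),w(s_k)\rangle|\le M'\langle Az_{s_k}(t_0),v(s_k)\rangle,$$
we see that $Az(t_0)$ annihilates $w(s)$ as well. Thus $\langle Az(t_0),z(t)-z(t_0)\rangle=0$ for all $t$.

Let $F$ be a potential on a ball about $z(t_0)$. By (2.3), $F(z(t))>F(z(t_0))$ for $t\ne t_0$ near $t_0$. On the other hand, for large $k$ the functions $F\circ z_{s_k}$ are constant on a fixed neighborhood of $t_0$ in $[0,1]$, and so is their limit $F\circ z$. This is a contradiction.

Therefore $\langle Az(t),v(s)\rangle>0$ on $[0,1]$. We may pass to the limit in the integral form of (2.2), and obtain $s\in S$.

*Step II. If $s_0\in S$ and $h_{s_0}(1)=0$, then $h_s(1)$ has the sign of $s-s_0$ for $s$ near $s_0$.* Let $F$ be a potential near $z_{s_0}(1)=c(s_0)$. By Lemma 2.3,
$$F(c(s)+h_s(1)v(s))=F(c(s_0))$$
for $s$ near $s_0$. By (a), $F(c(s_0))-F(c(s))$ has the sign of $s-s_0$. By (b), $F$ increases strictly in the direction $v(s)$ on a fixed small ball about $c(s_0)$, for all $s$ near $s_0$. The assertion follows.

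*Step III. Conclusion.* By Step I, there is a largest $s^*$ with $[0,s^*]\subseteq S_+$. Step II at $s_0=0$ gives $s^*>0$. Step II also excludes $h_{s^*}(1)=0$, since $h_s(1)\ge0$ to the left of $s^*$. Hence $h_{s^*}(1)>0$. As $S$ is open and $h_s(1)$ is continuous, maximality forces $s^*=1$. This contradicts $h_1\equiv0$. □

**Remark 3.4.** If $\dim X\ge4$ and $C=\emptyset$, the operator may be allowed to have zeros. Indeed, (2.1) remains valid. If $Ao=0$, it gives $\langle Ay,o-y\rangle<0$ for all $y\ne o$. Thus $o$ is the only zero, and it belongs to no violating cycle. It remains to apply Theorem 3.3 with $C=\{o\}$. We do not treat operators on $\mathbb R^3$ that have a zero.

The next theorem shows that the assumption on the domain cannot be weakened.

**Theorem 3.5.** *Let $X$ be separable, with $\dim X\ge3$, and suppose that $\dim\operatorname{lin}D\le2$. There is a zero-free $C^\infty$ operator $A:D\to X^*$ that is locally a positive multiple of the gradient of a strictly pseudoconvex function, but satisfies*
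$$\langle Ay_1,y_2-y_1\rangle>0,\qquad\langle Ay_2,y_3-y_2\rangle>0,\qquad\langle Ay_3,y_1-y_3\rangle>0$$
*for some $y_1,y_2,y_3\in D$.*

**Proof.** Assume that $0\in D$. Choose a continuous linear surjection $P:X\to\mathbb R^2$ that is injective on $\operatorname{lin}D$, and a nonzero vector $u_0\in\ker P$.

*A bounded concave function.* By separability, $\overline D=\bigcap_{j\ge1}\{\ell_j\ge0\}$ for some continuous affine functions $\ell_j$. The common kernel of their linear parts $\ell_j'$ is $\operatorname{lin}D$, which does not contain $u_0$. After renumbering and possibly changing the sign of $u_0$, we have $\ell_1'(u_0)>0$. By adding positive multiples of $\ell_1$ to the other functions and rescaling, we arrange that $\ell_j'(u_0)>0$ and $\|\ell_j'\|\le1$ for all $j$. This preserves both the common kernel and nonnegativity on $D$.

The function
$$m=2-\sum_{j\ge1}2^{-j}e^{-\ell_j}$$
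is smooth and concave on $D$, and
$$1\le m\le2,\qquad\|m'\|\le1,\qquad m'u_0>0,\qquad m''(u,u)<0\ \text{ for }u\notin\operatorname{lin}D.$$

*The operator.* Let $T>0$ and $N>0$ be constants, to be chosen in this order. Take a smooth function $k:\mathbb R\to[0,2]$ with $|k'|\le1$, equal to $0$ on $(-\infty,T]$ and to $2$ on $[T+3,\infty)$. Let $(r,\theta)$ be the polar coordinates of $\xi=NPy$, and define
$$\tau(y)=\frac12\log\frac{1+r^2}{m(y)},\qquad A=\nabla\tau-k(\tau)\nabla\theta .$$
The second term is understood to be zero near $r=0$, where $\tau<T$. Thus $A$ is smooth. It has no zeros, since $\langle A,u_0\rangle=-m'u_0/(2m)<0$.

*Local structure.* Let $\Phi(\theta,\kappa)$ be the flow defined by $\partial_\theta\Phi=k(\Phi)$ and $\Phi(0,\kappa)=\kappa$. Fix $\kappa$ and put $\varphi(\theta)=e^{-2\Phi(\theta,\kappa)}$. In the orthonormal polar frame of the $\xi$-plane, the Hessian of $r^2\varphi(\theta)$ is
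$$2\varphi\begin{pmatrix}1&-k\\-k&1+2k^2-kk'\end{pmatrix}, \tag{3.5}$$
with $k$ and $k'$ evaluated at $\Phi$. The matrix has bounded entries and determinant $1+k^2-kk'\ge3/4$, so it is uniformly positive definite. The Hessian of $\varphi(\theta)$ has norm at most an absolute constant times $\varphi/r^2$. Hence there is an absolute constant $r_0$ such that $(1+r^2)\varphi(\theta)$ has positive definite Hessian for $r>r_0$. Fix $T$ so large that $\tau\ge T$ implies $r>r_0$.

On a small ball where $r>r_0$, choose a branch of $\theta$ and put
$$F=\Phi(-\theta,\tau),\qquad g_\kappa=(1+r^2)e^{-2\Phi(\theta,\kappa)}-m .$$
Since $\partial_\theta\Phi=k(\kappa)\partial_\kappa\Phi$ and $\partial_\kappa\Phi>0$, the gradient of $F$ is a positive multiple of $A$. The functions $F-\kappa$ and $g_\kappa$ have the same sign, and $\nabla g_\kappa=2mA$ where they vanish. Each $g_\kappa$ is strictly convex, because $\ker P\cap\operatorname{lin}D=\{0\}$.

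Consequently, if $F(y)=\kappa$, $y'\ne y$ and $\langle Ay,y'-y\rangle\ge0$, then $g_\kappa(y')>0$, that is, $F(y')>F(y)$. So $F$ is strictly pseudoconvex. Near any remaining point we have $\tau<T$, and the same argument applies to $F=\tau$ and $g_\kappa=(1+r^2)e^{-2\kappa}-m$.

*The cycle.* Choose $y_1,y_2,y_3\in D$ of norm less than $1/10$ whose images under $P$ are, in clockwise order, the vertices of an equilateral triangle centered at $0$. Put $y_4=y_1$. As $N\to\infty$,
$$\langle Ay_j,y_{j+1}-y_j\rangle\longrightarrow-\frac32+\sqrt3-\frac{m'(y_j)(y_{j+1}-y_j)}{2m(y_j)}\ge\sqrt3-\frac85>0 .$$
Any sufficiently large $N$ completes the construction. □

The assumptions on the modulus and on the exceptional set are sharp even when $D$ is the whole space. One construction shows both facts.

**Theorem 3.6.** *Let $X$ be separable, with $\dim X\ge3$. For each of the following requirements there is a continuous zero-free operator $A:X\to X^*$ that satisfies it and is not cyclically quasimonotone.*

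(a) *For a prescribed modulus with $\int_0^1dr/\omega(r)<\infty$, the operator is locally $\omega$-continuous and locally strictly cyclically pseudomonotone on $X$.*

(b) *The operator is locally Lipschitz and locally strictly cyclically pseudomonotone outside a closed smooth submanifold $C_0$ of codimension three that meets every line in at most two points. If $\dim X=3$, then $C_0$ is a single point.*

**Proof.** Write $X=\mathbb R^2\times Y\times\mathbb R$ and $y=(\xi,w,z)$, and let $(r,\theta)$ be the polar coordinates of $\xi$. Since $Y$ is separable, it carries a continuous quadratic form $q$ with $q(w)>0$ for $w\ne0$. Put
$$\zeta=r^2+q(w)-z,\qquad C_0=\{\xi=0,\ z=q(w)\}.$$

Let $\psi=\psi(r)$ be a $C^{1,1}$ function, not identically zero, with $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le\varepsilon$ almost everywhere. Here $\varepsilon\in(0,1)$ is a small absolute constant. Where $\psi>0$, let $\lambda$ be the point of $[0,1]$ nearest to $\zeta/\psi$. Elsewhere put $\lambda=0$. Define
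$$A=\nabla\zeta-\lambda\nabla\psi-\lambda(1-\lambda)\psi\nabla\theta ,$$
with $\psi\nabla\theta=0$ at $r=0$. Both $\nabla\psi$ and $\psi\nabla\theta$ are continuous and vanish where $\psi=0$, so $A$ is continuous. Its last component is $-1$.

Choose $R$ with $\psi(R)>0$. On the circle $r=R$, $w=0$, $\zeta=\psi(R)/2$, traversed clockwise with unit angular speed, $\langle Ac,c'\rangle=\psi(R)/4>0$. Hence $A$ is not cyclically quasimonotone.

Next consider a ball on which $r>0$, with a branch of $\theta$. Let $\Lambda(t)=1/(1+e^{-t})$. The functions
$$\zeta+a\quad(a\ge0),\qquad\zeta-\psi\Lambda(\theta+b)\quad(b\in\mathbb R),\qquad\zeta-\psi-a\quad(a\ge0)$$
form a pointwise totally ordered family. Since $\Lambda'=\Lambda(1-\Lambda)$, each point $y$ of the ball is a zero of some member $g_y$ with $\nabla g_y(y)=Ay$.

We have $0\le\psi'\le\varepsilon r$ and $0\le\psi\le\varepsilon r^2/2$. Thus the second derivatives of $\psi$ and $\psi\Lambda(\theta+b)$ with respect to $\xi$ are essentially bounded by an absolute multiple of $\varepsilon$. For small $\varepsilon$, every member of the family is therefore the sum of $-z$ and a strictly convex function of $(\xi,w)$.

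It follows that $y'\ne y$ and $\langle Ay,y'-y\rangle\ge0$ imply $g_y(y')>0=g_{y'}(y')$. Then $g_y\ge g_{y'}$ and $g_y\ne g_{y'}$, which cannot happen at every step of a cycle. So $A$ is strictly cyclically pseudomonotone on the ball.

Near a point with $r=0$ and $\zeta\ne0$, the operator is the gradient of one of the strictly pseudoconvex functions $\zeta$ and $\zeta-\psi$. Hence $A$ is locally strictly cyclically pseudomonotone on $X\setminus C_0$. Taking $\psi=\varepsilon r^2/2$ makes $A$ locally Lipschitz there, and proves (b).

For (a), put $\omega_0(t)=\min\{\omega(t),\sqrt t\}$. This is a modulus, and $1/\omega_0$ is integrable at $0$. Define $\psi_0=0$ on $[0,1]$, and for $r\ge1$ define it by
$$\int_0^{\psi_0(r)}\frac{dt}{\omega_0(t)}=r-1 .$$
Then $\psi_0'=\omega_0(\psi_0)$. By concavity, $0\le\psi_0''\le\omega_0(\psi_0)^2/\psi_0\le1$ almost everywhere on $(1,\infty)$. Take $\psi=\varepsilon\psi_0$. Concavity also gives $\psi'\le\omega(\psi)$. Since $A=\nabla\zeta$ for $r<1$, the local cyclic condition now holds everywhere.

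It remains to check the modulus of continuity. The function $\lambda\psi=\min\{\max\{\zeta,0\},\psi\}$ is Lipschitz on bounded sets, and so is $\psi$. Therefore, for $y,y'$ in a bounded set, the number $\Delta=|\lambda(y)-\lambda(y')|\le1$ satisfies $\Delta\,\psi(r)\le M\|y-y'\|$, where $r=r(y)$. By concavity,
$$\Delta\,\psi'(r)\le\Delta\,\omega(\psi(r))\le\omega(\Delta\,\psi(r))\le\omega(M\|y-y'\|).$$
The maps $\nabla\zeta$, $\nabla\psi$ and $\psi\nabla\theta$ are Lipschitz on bounded sets, and $\nabla\theta$ is bounded where $\psi>0$. These estimates show that $A$ is locally $\omega$-continuous. □

For pairs of points, the local-to-global principle of [14] holds for pseudomonotonicity as well as for strict pseudomonotonicity. For cycles, strictness is essential.

**Example 3.7.** Use cylindrical coordinates $(r,\theta,z)$ on $\mathbb R^3$, and let $k$ and $\Phi$ be as in the proof of Theorem 3.5. Let $\beta\ge0$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ near $0$, and positive exactly on $[0,1)$. The operator
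$$A=r\nabla r-\beta(r)\nabla z-r^2k(\log r)\nabla\theta$$
is smooth and has no zeros. Inside the unit cylinder its integral surfaces form a Reeb foliation.

Let $\Psi$ be the local flow of $r'=\beta(r)/r$. Near a point with coordinates $(r_*,\theta_*,z_*)$, the operator is a positive multiple of $\nabla F$, where $F$ is given by the following table.

| Position | $F$ | $g_\kappa$ |
|---|---|---|
| $r_*<1$ | $\int_0^r t\,dt/\beta(t)-z$ | $F-\kappa$ |
| $r_*=1$ | $\Psi(z_*-z,r)$ | $r-\Psi(z-z_*,\kappa)$ |
| $r_*>1$ | $\Phi(-\theta,\log r)$ | $r^2e^{-2\Phi(\theta,\kappa)}-1$ |

In each row, $g_\kappa$ has the sign of $F-\kappa$, and its gradient on its zero set is a positive multiple of $A$. Each $g_\kappa$ is convex: in the first two rows because $\beta(r)/r$ is nonnegative and nonincreasing, and in the last by (3.5).

Hence, locally, $\langle Ay,y'-y\rangle\ge0$ implies $F(y')\ge F(y)$, and strict inequality implies strict inequality. So $A$ is locally cyclically pseudomonotone. However, consider a clockwise equilateral triangle inscribed in the circle $r=R$, $z=0$, with $R\ge e^{T+3}$. All three numbers $\langle Ay_j,y_{j+1}-y_j\rangle$ equal $R^2(\sqrt3-3/2)>0$.

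## 4. Applications to strictly quasiconvex functions

In this section we decide on which domains local strictly pseudoconvex potentials can always be replaced by one global function. Quasiconvex potentials of cyclically quasimonotone operators are constructed in [3, 4]. Like [3], we start from the relation $\prec$. In our situation the resulting function is continuous and strictly quasiconvex, meaning that $f(u)<\max\{f(x),f(y)\}$ whenever $x\ne y$ and $u\in(x,y)$.

We use two classical facts. First, $D$ is contractible and therefore unicoherent: if it is the union of two relatively closed connected sets, their intersection is connected [13, §57]. Second, a total preorder on a separable metric space, with closed upper and lower sections, is represented by a continuous real function [5].

**Theorem 4.1.** *Let $X$ be separable, with $\dim X\ge3$. The following statements are equivalent.*

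(i) *$D$ contains a three-dimensional affine subspace.*

(ii) *Every zero-free, locally strictly cyclically pseudomonotone Osgood operator on $D$ is strictly cyclically pseudomonotone.*

(iii) *For every zero-free, locally strictly cyclically pseudomonotone Osgood operator $A$ on $D$, there is a continuous strictly quasiconvex function $f:D\to\mathbb R$ such that*
$$x\ne y,\quad\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ f(y)>f(x). \tag{4.1}$$

*The equivalence remains true if (ii) and (iii) are restricted to locally Lipschitz operators, or to $C^\infty$ operators that are locally positive multiples of gradients of strictly pseudoconvex functions.*

**Proof.** Clearly (iii) implies (ii). By Theorem 3.5, (ii) implies (i), also in the restricted classes. Assume (i), and let $A$ be as in (iii). By Theorem 3.3, the transitive relation $\prec$ is irreflexive. The sets
$$I^+(x)=\{y:x\prec y\},\qquad I^-(x)=\{y:y\prec x\}$$
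are open, and $x$ belongs to the boundary of each. All boundaries and closures below are relative to $D$.

Write $x\sim y$ if $I^+(x)=I^+(y)$ and $I^-(x)=I^-(y)$. Call two points *comparable* if they are equivalent or one precedes the other. We show that any two points of $D$ are comparable.

Every point has an open neighborhood $W$ with a potential $F$ such that $F(y)<F(y')$ implies $y\prec y'$. If $y,y'\in W$ and $F(y)=F(y')$, then $y\sim y'$. Indeed, if $y\prec u$, then some point near $y$ with a larger value of $F$ also precedes $u$, so $y'\prec u$. The other inclusions are proved in the same way. Thus any two points of $W$ are comparable.

Let $\Omega$ be $I^+(x)$ or $I^-(x)$. By (2.1), the polygon of a chain starting, respectively ending, at $x$ lies in $\Omega\cup\{x\}$. This set is therefore connected, and so is $\overline\Omega$.

The complement of $\Omega$ is connected too. The set $D\setminus I^+(x)$ is the intersection of $D$ with the half-spaces
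$$\{u:\langle Ay,u-y\rangle\le0\},\qquad y\in I^+(x)\cup\{x\},$$
so it is convex. The set $D\setminus I^-(x)$ contains, with each of its points $y$, the connected set $I^+(y)\cup\{y\}$. Any two such sets meet. To see this, given $y,y'$, choose a nonzero $v\in\operatorname{lin}D$ annihilated by $Ay$ and $Ay'$. By (3.4), $y\prec y+tv$ for all $t>0$, and $y'\prec y'+v$. Since $\langle A(y'+v),v\rangle>0$, we also have $y'+v\prec y+tv$ for large $t$.

By unicoherence, $\partial\Omega$ is connected. No two of its points satisfy $y\prec y'$, since openness and transitivity would put one of them in $\Omega$. Local comparability now shows that the equivalence class is locally constant on $\partial\Omega$. Hence every point of $\partial\Omega$ is equivalent to $x$.

It follows that the set of points comparable with $x$ equals $\overline{I^+(x)}\cup\overline{I^-(x)}$, and so is closed. It is open by local comparability. Therefore it is all of $D$.

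Thus "$x\prec y$ or $x\sim y$" is a total preorder with closed sections. There is consequently a continuous function $f$ with $f(x)<f(y)$ exactly when $x\prec y$. By (3.4), it satisfies (4.1). Finally, if $x\ne y$ and $u\in(x,y)$, then one of $\langle Au,x-u\rangle$ and $\langle Au,y-u\rangle$ is nonnegative. Hence $f(u)<\max\{f(x),f(y)\}$. □
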